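# Quantum Unitarily Invariant Matrices Are Not Determined by Their Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mingo and Speicher computed the joint distribution of the traces of powers of a self-adjoint $N\times N$ matrix which is free from the scalar matrices. We characterize the $U_N^+$-invariant self-adjoint matrices over tracial von Neumann algebras for which their formula holds. For every $N\ge2$ and every compactly supported eigenvalue distribution other than a point mass, some of these are not free from the scalar matrices. They can be chosen so that the central limit theorem, in the sense of moments, fails for the traces of corners. Prescribing also the nested traces of depth two restores this limit theorem. At fixed $N\ge2$, for a distribution without atoms, no finite depth forces freeness.

*Keywords:* free probability, quantum unitary group, fluctuations, Schwinger-Dyson equation. *MSC:* 46L54, 60B20.

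## 1. Introduction

The law of a classical unitarily invariant Hermitian random matrix is determined by the joint law of the traces of its powers. This note asks what remains of this fact when the entries do not commute and the unitary group is replaced by the quantum unitary group $U_N^+$.

The basic quantum invariant matrices are those which are free from $M_N(\mathbb C)$. For such a matrix $A$, distributed like a self-adjoint variable $a$, Mingo and Speicher [8] proved
$$\kappa_n\big(\operatorname{Tr}A^{p(1)},\dots,\operatorname{Tr}A^{p(n)}\big)=N^{2-n}\kappa_n\big(a^{p(1)},\dots,a^{p(n)}\big)\tag{1}$$
for all $n$ and all exponents. They deduced semicircular fluctuations and a quantum Schwinger-Dyson equation.

In Section 3 we give a necessary and sufficient condition for an invariant matrix to satisfy (1). In Section 4 we show that, if $N\geq2$ and $a$ has no atoms, neither (1) nor any other condition on traces nested to a bounded depth singles out the free model. In Section 5 we show that, for non-constant $a$, the difference can persist as $N\to\infty$: formula (1) can hold exactly while the trace of a corner has non-semicircular fluctuations. One further level of nesting excludes this.

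## 2. Notations and Prerequisites

### 2.1. Free probability theory

Our reference for free cumulants and non-crossing partitions is [9]. We write $\kappa_n(a)$ for $\kappa_n(a,\dots,a)$. Throughout, $N\geq2$, and $a$ is a bounded self-adjoint variable with distribution $\mu$.

A *quantum matrix* is a self-adjoint $A=(a_{ij})\in M_N(\mathcal M)$, where $\mathcal M$ is a von Neumann algebra with a faithful normal tracial state $\varphi$. The algebra may depend on $A$. The maps $\operatorname{Tr}A=\sum_i a_{ii}$ and $\operatorname{tr}=N^{-1}\operatorname{Tr}$ take values in $\mathcal M$, which we embed diagonally in $M_N(\mathcal M)$.

By $A_\mu$ we denote a quantum matrix which, with respect to $\varphi\circ\operatorname{tr}$, has distribution $\mu$ and is free from $M_N(\mathbb C)$. By [9, Lecture 14], for polynomials $f_r$ and scalar matrices $D_r$,
$$\kappa_n\big(\operatorname{Tr}(D_1f_1(A_\mu)),\dots,\operatorname{Tr}(D_nf_n(A_\mu))\big)=\frac{\operatorname{Tr}(D_n\cdots D_1)}{N^{n-1}}\,\kappa_n\big(f_1(a),\dots,f_n(a)\big).\tag{2}$$

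### 2.2. Invariant tensors

A *tensor of order $n$* is a function $X:[N]^{2n}\to\mathbb C$. We put $\langle X,Y\rangle=\sum_iX(i)Y(i)$. A *rotation* shifts the indices cyclically by an even number of places. We call $X$ *cyclic* if it is fixed by rotations, and *Hermitian* if reversing the order of the indices conjugates its values. Both properties hold for the moment and cumulant tensors
$$M_n(A)(i)=\varphi(a_{i_1i_2}\cdots a_{i_{2n-1}i_{2n}}),\qquad K_n(A)(i)=\kappa_n(a_{i_1i_2},\dots,a_{i_{2n-1}i_{2n}}).$$

We regard $\pi\in NC(n)$ also as the permutation which runs through each block in increasing order, and we write $\#$ for the number of cycles. The pairs $\{2r,2\pi(r)-1\}$ form the *fattening* $\tilde\pi$ of $\pi$. Fattening is a bijection onto the non-crossing pairings of $[2n]$; see [5]. Let $\delta_\pi(i)$ be $1$ if $i$ is constant on each pair of $\tilde\pi$, and $0$ otherwise. Then
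$$\langle\delta_\pi,\delta_\sigma\rangle=N^{\#(\pi^{-1}\sigma)}.\tag{3}$$
Since $N\ge2$, the $\delta_\pi$ are linearly independent [1, 3]. Their span is denoted by $\mathcal I_n$. The spaces $\mathcal I_n$ are stable under rotations, tensor products, and contraction of two neighbouring indices.

### 2.3. Quantum unitary invariance

Let $U$ be the fundamental matrix of $U_N^+$, with entries commuting with $\mathcal M$. A quantum matrix $A$ is *invariant* if the moments of the entries of $UAU^*$ under $\mathrm{id}\otimes\varphi$ equal those of $A$. The fixed vectors of $(U\otimes\bar U)^{\otimes n}$ form the space $\mathcal I_n$ [1, 3]. Thus $A$ is invariant if and only if $M_n(A)\in\mathcal I_n$ for all $n$.

The Haar state of $U_N^+$ is a trace, and integrating a representation gives the orthogonal projection onto its fixed vectors. So for any quantum matrix $B$, the matrix $A=UBU^*$ over $L^\infty(U_N^+)\bar\otimes\mathcal M$ is an invariant quantum matrix, and
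$$\langle M_n(A),\delta_\pi\rangle=\langle M_n(B),\delta_\pi\rangle\qquad(\pi\in NC(n)).\tag{4}$$

### 2.4. Nested traces

For $\pi\in NC(n)$ and $F_1,\dots,F_n\in M_N(\mathcal M)$ put
$$\operatorname{Tr}_\pi(F_1,\dots,F_n)=\sum_i\delta_\pi(i)\,(F_1)_{i_1i_2}\cdots(F_n)_{i_{2n-1}i_{2n}}.$$
We write $\operatorname{tr}_\pi=N^{-\#(\pi)}\operatorname{Tr}_\pi$ and $\operatorname{Tr}_\pi(A)=\operatorname{Tr}_\pi(A,\dots,A)$. For example, the blocks $\{1,3\},\{2\}$ give $\operatorname{Tr}(A\operatorname{Tr}(A)A)$.

The *depth* of $\pi$ is the largest length of a chain of blocks in which each block lies strictly between two points of the preceding one. We write $A\sim_kB$ if
$$\langle M_n(A),\delta_\pi\rangle=\langle M_n(B),\delta_\pi\rangle$$
for all $n$ and all $\pi\in NC(n)$ of depth at most $k$. Products and adjoints do not increase the depth. Hence $A\sim_kB$ says that the nested traces of depth at most $k$ have the same joint $*$-distribution for $A$ and $B$. The partitions of depth one are the interval partitions, so (1) is equivalent to $A\sim_1A_\mu$.

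## 3. The range of validity of the trace formula

**Theorem 3.1.** *Let $A$ and $B$ be invariant $N\times N$ quantum matrices and $k\ge1$. Then $A\sim_kB$ if and only if*
$$\langle K_n(A),\delta_\pi\rangle=\langle K_n(B),\delta_\pi\rangle$$
*for all $n$ and all $\pi\in NC(n)$ of depth at most $k$. In that case $M_n(A)=M_n(B)$ for $n<4k$.*

*In particular, $A$ satisfies (1) if and only if, for all $n$ and all interval partitions $\pi$ of $[n]$,*
$$\langle K_n(A),\delta_\pi\rangle=N^{2-\#(\pi)}\kappa_n(a).\tag{5}$$

The hypothesis of [8] amounts to (5) for *all* $\pi\in NC(n)$. Thus Catalan many conditions can be replaced by $2^{n-1}$ of them.

Curran and Speicher [5] described the moments of finite invariant matrices. They also characterized infinite invariant matrices by freeness from the scalar matrices with amalgamation. Such de Finetti theorems can fail at finite size; see [7]. The question here is whether freeness is recovered once the traces are prescribed. We have not found it treated in the literature.

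For the proof we need a version of depth which is invariant under rotations.

**Definition 3.2.** For $\pi\in NC(n)$ and $1\le r<s\le n$, let $w_\pi(r,s)$ be the number of pairs of $\tilde\pi$ with exactly one point in $\{2r,\dots,2s-1\}$. The *width* of $\pi$ is the largest of these numbers, and is $0$ if $n=1$. Let $\mathcal H_n^k$ consist of the $X\in\mathcal I_n$ with $\langle X,\delta_\pi\rangle=0$ for all $\pi$ of width at most $4k-2$.

**Lemma 3.3.** *The width is even, is at most $n$, and is unchanged by rotations and reflections. It is at most $4k-2$ if and only if some rotation of $\pi$ has depth at most $k$.*

*Proof.* Place $1,\dots,2n$ on a circle and draw the $n$ pairs of $\tilde\pi$ as chords. The resulting regions are the vertices of a tree whose edges are the chords. Colour the arcs from $2r-1$ to $2r$ black and the others white. This induces a proper two-colouring of the tree, whose black vertices are the blocks of $\pi$. The number $w_\pi(r,s)$ is the distance between the blocks containing $r$ and $s$. This gives the first assertion.

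Root the tree at the region touching the arc from $2n$ to $1$. A block nested inside exactly $j-1$ others has distance $2j-1$ from the root. By rotating $\pi$ we can move the root to any white vertex. So some rotation has depth at most $k$ exactly when some white vertex is within distance $2k-1$ of all black vertices. This implies that the width is at most $4k-2$.

Conversely, let the width be $2\ell\le4k-2$, and take the midpoint of a longest path between black vertices. All black vertices are within distance $\ell$ of it. If the midpoint is white, we are done. If it is black, then $\ell$ is even, so $\ell\le2k-2$, and any neighbour of the midpoint will do. ∎

Let $J\subset[n]$ be a non-empty proper interval, and let $X$ and $Y$ be tensors of orders $|J|$ and $n-|J|$. Their *insertion* is the tensor $Z(i)=X(i_J)Y(i_{J^c})$, where $i_J$ lists the indices $i_{2r-1},i_{2r}$ with $r\in J$.

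**Lemma 3.4.** *If $X\in\mathcal I_{|J|}$ and $Y\in\mathcal I_{n-|J|}$, then $Z\in\mathcal I_n$. If in addition $X\in\mathcal H^k_{|J|}$ or $Y\in\mathcal H^k_{n-|J|}$, then $Z\in\mathcal H^k_n$.*

*Proof.* All spaces involved are stable under rotations. After a rotation, $Z$ is the tensor product of $X$ and a rotation of $Y$, in whichever order we prefer. This proves the first claim. By linearity it reduces the second to the case $Z=X\otimes\delta_\sigma$ with $X\in\mathcal H_m^k$.

Let $\pi\in NC(n)$ have width at most $4k-2$. Glue $\tilde\sigma$ to the last $2(n-m)$ points of $\tilde\pi$. We obtain some number $c$ of closed loops and a non-crossing pairing $\tilde\rho$ of $[2m]$, so that
$$\langle Z,\delta_\pi\rangle=N^c\langle X,\delta_\rho\rangle .$$
For $r<s\le m$, every pair of $\tilde\pi$ inside $\{2r,\dots,2s-1\}$ is also a pair of $\tilde\rho$. Hence $w_\rho(r,s)\le w_\pi(r,s)\le4k-2$, and $\langle X,\delta_\rho\rangle=0$. ∎

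*Proof of Theorem 3.1.* Moment and cumulant tensors are related by
$$M_n=\sum_{\sigma\in NC(n)}K_\sigma,\qquad K_n=\sum_{\sigma\in NC(n)}\text{Möb}(\sigma,1_n)\,M_\sigma .$$
Here $K_\sigma$ is the product of the $K_{|V|}$ over the blocks $V$ of $\sigma$, and likewise for $M_\sigma$. Removing interval blocks one at a time exhibits these products as iterated insertions. By Lemma 3.4, all $M_n$ lie in $\mathcal I_n$ if and only if all $K_n$ do. Exchanging one factor at a time, the same lemma gives
$$M_n(A)-M_n(B)\in\mathcal H^k_n\ \text{ for all }n\iff K_n(A)-K_n(B)\in\mathcal H_n^k\ \text{ for all }n.$$
These tensors are cyclic, so by Lemma 3.3 this is the asserted equivalence.

For $n<4k$ every partition has width at most $4k-2$, so $\mathcal H_n^k=0$. Finally, $K_n(A_\mu)=N^{1-n}\kappa_n(a)\delta_{1_n}$ and $\langle\delta_{1_n},\delta_\pi\rangle=N^{n+1-\#(\pi)}$. This gives (5). ∎

## 4. Invariant matrices with the same nested traces

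Theorem 3.1 leaves many cumulants undetermined, but positivity of $\varphi$ might still force them to take their free values. We now show that near the semicircular model any finite number of them can be varied independently.

Let $h_n^k$ be the number of rotation classes in $NC(n)$ which contain no partition of depth at most $k$. Let $\mathcal R_n^k$ be the real vector space of cyclic Hermitian tensors in $\mathcal H_n^k$. We write $\mathrm{sc}$ for the standard semicircle law.

**Theorem 4.1.** *Let $N\ge2$ and $k\ge1$.*

*(i) We have $\dim\mathcal R_n^k=h_n^k$, and this is positive exactly when $n\ge4k$.*

*(ii) Fix $L\ge4k$. For all sufficiently small $T_n\in\mathcal R_n^k$, $4k\le n\le L$, there is an invariant quantum matrix $A\sim_kA_{\mathrm{sc}}$ with $K_n(A)=T_n$ for these $n$, and $K_n(A)=K_n(A_{\mathrm{sc}})$ for all other $n$. In particular, the bound $4k$ in Theorem 3.1 is optimal.*

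*(iii) If $\mu$ has no atoms, there is a continuum of invariant quantum matrices $A\sim_kA_\mu$ whose entries have pairwise different joint distributions, and none of which is free from $M_N(\mathbb C)$.*

The quantum Schwinger-Dyson equations of [8] involve only traces of functions of $A$. Whenever they apply to $A_\mu$, they therefore hold for all the matrices in (iii). The same is true of any further equations for nested traces of depth at most $k$.

The traces see only a small part of the parameters. A partition of depth at most $k$ fattens to a Dyck path of height at most $2k$, and there are at most $(4\cos^2\frac{\pi}{2k+2})^n$ such paths of length $2n$. This is an exponentially small fraction of the number of rotation classes in $NC(n)$.

Our analytic input is the theorem behind the failure of Cramér's theorem in free probability, due to Bercovici and Voiculescu [4]. *For $n\ge3$, $\eta>0$ and all sufficiently small real $\lambda$, there is a compactly supported probability measure with $\kappa_2=\eta$, $\kappa_n=\lambda$, and all other free cumulants zero.* We need the following consequence. In it, a function on $[d]^n$ is called cyclic if it is invariant under all cyclic shifts, and Hermitian if reversal conjugates it.

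**Lemma 4.2.** *Fix $d$ and $L$. Let $c_n:[d]^n\to\mathbb C$, $3\le n\le L$, be cyclic, Hermitian and sufficiently small. Then some tracial von Neumann algebra contains centered self-adjoint $x_1,\dots,x_d$ with identity covariance, whose cumulants of order $n$ are given by $c_n$ for $3\le n\le L$ and vanish for $n>L$.*

*Proof.* For a tuple $B=(B_1,\dots,B_d)$ of Hermitian $n\times n$ matrices put $t_B(j)=\operatorname{Tr}(B_{j_1}\cdots B_{j_n})$. We claim that the $t_B$ span the real space of cyclic Hermitian functions on $[d]^n$.

The usual inner product is real on this space. Suppose $c$ is orthogonal to every $t_B$. Then the polynomial $\sum_j\overline{c(j)}\,t_B(j)$ vanishes on Hermitian tuples, hence on all complex tuples. Given $\alpha\in[d]^n$, take $B_j=\sum_{r:\alpha_r=j}E_{r,r+1}$, with the indices of the matrix units read modulo $n$. This gives $n\,\overline{c(\alpha)}=0$ and proves the claim.

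For each $n$, fix a basis consisting of such functions and write $c_n=\sum_B\lambda_Bt_B$. Let $\eta>0$. If $\lambda_B$ is small, there is a measure $\nu_B$ with $\kappa_2=\eta$, $\kappa_n=n^{n-1}\lambda_B$ and no other cumulants. Let $Z_B$ be the matrix $A_{\nu_B}$ of size $n$. By (2), the self-adjoint variables
$$\operatorname{Tr}(B_j^{\,t}Z_B),\qquad j=1,\dots,d,$$
have covariance $\frac\eta n\operatorname{Tr}(B_iB_j)$, have $n$-th cumulants $\lambda_Bt_B$, and have no other cumulants.

Add free copies of these finitely many tuples, over all $n$ and $B$. The sum has the required higher cumulants. Its covariance is $\eta G$, where $G$ is a real positive semidefinite matrix depending only on the chosen bases. So we may fix $\eta$ in advance with $\eta G\le1$. Adding a free semicircular family of covariance $1-\eta G$ completes the proof. ∎

*Proof of Theorem 4.1.* (i) The Gram matrix (3) is invertible. Hence $X\mapsto(\langle X,\delta_\pi\rangle)_\pi$ identifies $\mathcal H_n^k$ with the functions on partitions of width at least $4k$, and it commutes with rotations. By Lemma 3.3, the cyclic elements of $\mathcal H^k_n$ form a complex space of dimension $h_n^k$. Reversal followed by conjugation is an antilinear involution of this space, and its fixed space is $\mathcal R_n^k$. Thus $\dim\mathcal R_n^k=h^k_n$.

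We have seen that $\mathcal H_n^k=0$ for $n<4k$. The partition
$$\{1\},\{2,4k\},\{3,4k-1\},\dots,\{2k,2k+2\},\{2k+1\}$$
has width $4k$, and appending singletons does not lower the width. So $h_n^k>0$ for $n\ge4k$.

(ii) Let $F_1,\dots,F_{N^2}$ be Hermitian scalar matrices with $\operatorname{Tr}(F_iF_j)=\delta_{ij}$, and put $A=N^{-1/2}\sum_jx_jF_j$. This invertible change of variables matches cyclic Hermitian functions on $[N^2]^n$ with cyclic Hermitian tensors of order $n$. It sends the identity covariance to $K_2(A_{\mathrm{sc}})$. So Lemma 4.2 provides a quantum matrix with the stated cumulants. These lie in the spaces $\mathcal I_n$, so $A$ is invariant. Theorem 3.1 gives $A\sim_kA_{\mathrm{sc}}$.

(iii) Let $A$ be as in (ii). It has distribution $\mathrm{sc}$, and so its spectrum is $[-2,2]$. If $p$ is a real polynomial, then $p(A)$ is invariant. Moreover, $\operatorname{Tr}_\pi(p(A))$ expands into a constant and nested traces of $A$ of no greater depth than $\pi$. Hence $p(A)\sim_kp(A_{\mathrm{sc}})$.

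Every bounded real Borel function $f$ on $[-2,2]$ is an $L^2(\mathrm{sc})$-limit of real polynomials which are uniformly bounded there. The moment tensors converge along this approximation. Thus $f(A)$ is invariant and $f(A)\sim_kf(A_{\mathrm{sc}})$.

Let $f$ be the increasing map which carries $\mathrm{sc}$ to $\mu$. Then $f(A_{\mathrm{sc}})$ is a copy of $A_\mu$. Since $\mu$ has no atoms, there is a continuous $g$ with $g\circ f=\mathrm{id}$ on $(-2,2)$. Hence $A=g(f(A))$, and the joint distribution of the entries of $f(A)$ determines that of the entries of $A$. Different choices of the $T_n$ therefore give different distributions, and only the choice zero gives that of $A_\mu$. ∎

Part (iii) makes no claim about measures with atoms. Theorem 5.1 below covers them for $k=1$; we do not treat them for $k\ge2$.

**Example 4.3.** Take $k=1$ and $n=4$. There are six rotation classes in $NC(4)$, represented by the rows of the table below. Only the class of $(2\,4)$ contains no interval partition, so $h^1_4=1$. Let $\Sigma_j$ be the sum of the $\delta_\sigma$ over the $j$-th class. By (3), the numbers $\langle\delta_\pi,\Sigma_j\rangle$ are as follows.

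| $\pi$ | $\Sigma_1$ | $\Sigma_2$ | $\Sigma_3$ | $\Sigma_4$ | $\Sigma_5$ | $\Sigma_6$ |
|---|---|---|---|---|---|---|
| id | $N^4$ | $4N^3$ | $2N^3$ | $2N^2$ | $4N^2$ | $N$ |
| $(1\,2)$ | $N^3$ | $N^4+3N^2$ | $2N^2$ | $N^3+N$ | $2N^3+2N$ | $N^2$ |
| $(2\,4)$ | $N^3$ | $4N^2$ | $N^4+N^2$ | $2N$ | $2N^3+2N$ | $N^2$ |
| $(1\,2)(3\,4)$ | $N^2$ | $2N^3+2N$ | $2N$ | $N^4+N^2$ | $4N^2$ | $N^3$ |
| $(1\,2\,3)$ | $N^2$ | $2N^3+2N$ | $N^3+N$ | $2N^2$ | $N^4+3N^2$ | $N^3$ |
| $(1\,2\,3\,4)$ | $N$ | $4N^2$ | $2N^2$ | $2N^3$ | $4N^3$ | $N^4$ |

The tensor
$$T=2(N^2-1)\Big(\Sigma_2-N\Sigma_1-\frac1N\Sigma_4\Big)+(N^4-3N^2+3)\Sigma_3-\frac{N^4-N^2+1}{N}\Sigma_5+2N^2\Sigma_6$$
pairs to zero with every row except the third, and
$$\langle T,\delta_{(2\,4)}\rangle=(N^2-1)(N^2-2)(N^4-3N^2+1)\in(0,N^8).\tag{6}$$
So $T$ spans $\mathcal R_4^1$. Up to a factor, it is the cyclic symmetrization of the Jones-Wenzl projection [10] on four strands, although we do not use this.

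Let $P$ be the projection onto the first $m$ coordinates, with $1\le m<N$. Then $\langle\delta_\pi,P^{\otimes4}\rangle=m^{\#(\pi)}$, and so
$$\langle T,P^{\otimes4}\rangle=2m(N-m)(Nm-1)\big((N^2-1)m-N\big)\ge\tfrac14N^3m^3(N-m).\tag{7}$$

## 5. Fluctuations of partial traces

The size of the perturbations in Theorem 4.1 depends on $N$, so that theorem says nothing about the limit $N\to\infty$. A different construction gives a lower bound which is uniform in $N$.

**Theorem 5.1.** *Suppose that $a$ has variance $v>0$, and put $R=\|a-\varphi(a)\|$. For every $N\ge2$ there is an invariant $N\times N$ quantum matrix $A$ which satisfies (1) and for which*
$$\kappa_4(a_{11}+\dots+a_{mm})\ \ge\ \frac m{N^3}\kappa_4(a)+\frac{v^3}{1024R^2}\Big(\frac mN\Big)^3\Big(1-\frac mN\Big)\qquad(1\le m<N).$$

By (2), the first term on the right is the exact value for $A_\mu$. Hence $A$ is not free from $M_N(\mathbb C)$. If $m/N\to t\in(0,1)$, the centered trace of the $m\times m$ corner of $A_\mu$ converges in moments to a semicircular element, while that of $A$ does not.

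We will build $A$ from $N^2$ variables which are not free, although their power sums are jointly distributed as if they were. The passage from $N^2$ variables to an $N\times N$ matrix uses the Weyl unitaries, as does the twisting relation between the quantum symmetries of $\mathbb C^{N^2}$ and $M_N(\mathbb C)$ in [2].

*Proof.* Adding a scalar to both $A$ and $a$ preserves (1) and the fourth cumulants. So we may assume $\varphi(a)=0$.

*A symmetry which the power sums do not see.* Let $x,y$ be free copies of $a$, and put $h=(x-y)/(8R)$. Then $\|h\|\le1/4$. Let $\omega$ be the coordinate function on $[-1,1]$, equipped with the uniform distribution, and define
$$\zeta=\operatorname{sgn}(h-\omega)\in\mathcal P:=W^*(x,y)\,\bar\otimes\,L^\infty[-1,1].$$
This is a self-adjoint unitary, and integrating it over $\omega$ gives $h$.

If $t\in W^*(x,y)$ is fixed by the exchange of $x$ and $y$, then $\varphi(\zeta t)=\varphi(ht)=0$. In particular $\varphi(\zeta)=0$. So the trace-preserving conditional expectation onto $\mathcal C=\operatorname{span}\{1,\zeta\}$ is $E(z)=\varphi(z)+\varphi(\zeta z)\zeta$. For every such $t$, and with $\theta=v/(8R)$, we get
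$$E(t)=\varphi(t),\qquad E(x)=\theta\zeta,\qquad E(y)=-\theta\zeta.\tag{8}$$
For $|\omega|>1/4$ the operator $\zeta$ is the scalar $\pm1$. Using the Cauchy-Schwarz inequality for the other values of $\omega$, we find
$$\varphi\big(\zeta(x+y)\zeta(x+y)\big)\ge\big(\tfrac34-\tfrac14\big)\,2v=v.\tag{9}$$

*The $N^2$ variables.* Let $\mathcal N$ be the tracial free product, with amalgamation over $\mathcal C$, of $q=\lfloor N^2/2\rfloor$ copies of $\mathcal P$. If $N$ is odd, include one more factor $W^*(a)\otimes\mathcal C$. Let $b_1,\dots,b_{N^2}$ be the copies of $x$ and $y$, together with $a\otimes1$ in the odd case.

In each factor, consider the algebra generated by the power sums of the $b_l$ which belong to it. By (8), $E$ coincides with $\varphi$ on this algebra; in the extra factor this is clear. These algebras are therefore free with respect to $\varphi$. It follows that the family $(\sum_lb_l^{\,p})_{p\ge1}$ has the same joint distribution as for $N^2$ free copies of $a$. Thus
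$$\kappa_n\Big(\sum_lb_l^{\,p(1)},\dots,\sum_lb_l^{\,p(n)}\Big)=N^2\kappa_n\big(a^{p(1)},\dots,a^{p(n)}\big).\tag{10}$$

Let $S_j$ be the sum of the $b_l$ in the $j$-th factor, and let $S=\sum_jS_j$. We have $E(S_j)=0$. For $b_l$ in the $j$-th factor, we evaluate $\varphi(b_lS_{j'}b_lS_{j''})$ in three cases.

- If $j'=j''=j$, it equals $\varphi(a^4)$, since the $b_l$ within one factor are free and centered.
- If $j'\ne j''$, one of these two indices occurs only once among $j,j',j''$. The term then vanishes by freeness over $\mathcal C$.
- If $j'=j''\ne j$, freeness over $\mathcal C$ gives the value $\varphi(E(b_l)S_{j'}E(b_l)S_{j'})$. By (8) and (9), this is at least $\theta^2v$ when both factors are copies of $\mathcal P$. When the extra factor is involved, it is $0$ or $\theta^2v$.

There are $2q(q-1)\ge N^4/4$ terms of the last kind with both factors copies of $\mathcal P$. Hence
$$\sum_l\varphi(b_lSb_lS)\ge N^2\varphi(a^4)+\tfrac14N^4\theta^2v.\tag{11}$$

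*The matrix.* Let $W_1,\dots,W_{N^2}$ be the Weyl unitaries, that is, the products of powers of the clock and shift matrices. They are orthogonal for the trace. So
$$Q_l=\frac1N\sum_{i,j}E_{ij}\otimes W_lE_{ij}W_l^*$$
are mutually orthogonal projections with sum $1$, and $(\operatorname{Tr}\otimes\mathrm{id})(Q_l)=1/N$. Put $\mathcal M=M_N(\mathbb C)\otimes\mathcal N$ and
$$B=\sum_lQ_l\otimes b_l\in M_N(\mathcal M),\qquad A=UBU^*.$$
Then $\operatorname{Tr}B^p=N^{-1}\sum_lb_l^{\,p}$. By (10) and (4), the invariant matrix $A$ satisfies (1). Furthermore,
$$\langle M_4(A),\delta_{(2\,4)}\rangle=\varphi\big(\operatorname{Tr}(B)\operatorname{Tr}(B\operatorname{Tr}(B)B)\big)=N^{-3}\sum_l\varphi(Sb_lSb_l).$$
For the free model we have
$$M_4(A_\mu)=N^{-3}\kappa_4(a)\,\delta_{(1\,2\,3\,4)}+N^{-2}v^2\big(\delta_{(1\,2)(3\,4)}+\delta_{(1\,4)(2\,3)}\big),$$
so (3) gives $\langle M_4(A_\mu),\delta_{(2\,4)}\rangle=\varphi(a^4)/N$.

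By Theorem 3.1, the moment tensors of $A$ and $A_\mu$ agree up to order three. Their difference at order four lies in $\mathcal R^1_4$. By Example 4.3,
$$K_4(A)-K_4(A_\mu)=M_4(A)-M_4(A_\mu)=\varepsilon T$$
for some real $\varepsilon$. Pairing with $\delta_{(2\,4)}$ and using (6) and (11) gives $\varepsilon\ge\theta^2v/(4N^7)$. Pairing with $P^{\otimes4}$ and using (7) gives the theorem. ∎

So depth one does not control the fluctuations of partial traces. Depth two does.

**Theorem 5.2.** *Fix $\mu$. For each $N\ge2$, let $A=A_N$ be an invariant $N\times N$ quantum matrix with $A\sim_2A_\mu$. Let $f_1,\dots,f_n$ be fixed polynomials. Let $D_1,\dots,D_n\in M_N(\mathbb C)$ depend on $N$ and satisfy $\operatorname{tr}(D_r^*D_r)\le1$. Then, as $N\to\infty$,*
$$\kappa_n\big(\operatorname{Tr}(D_1f_1(A)),\dots,\operatorname{Tr}(D_nf_n(A))\big)=\begin{cases}\operatorname{tr}(D_1D_2)\,\kappa_2(f_1(a),f_2(a))+o(1),&n=2,\\ o(1),&n\ge3.\end{cases}$$

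This covers traces of corners as well as single entries multiplied by $\sqrt N$. The proof uses the leading term of the Weingarten expansion for $U_N^+$; compare [3, 6].

*Proof.* The Hilbert-Schmidt norm of each $D_r$ is at most $\sqrt N$. So the trace of a product of $p\ge2$ of these matrices has modulus at most $N^{p/2}$. By (2), the theorem holds for $A_\mu$.

For a polynomial $f$ put
$$s_f=\operatorname{Tr}f(A)-N\varphi(f(a)),\qquad f^\circ=f(A)-\operatorname{tr}f(A).$$
Both are bounded in norm, uniformly in $N$. For $s_f$ it suffices to consider real $f$. Then (1) bounds its $p$-th cumulant by $C^p$, and hence its $p$-th moment by $(4C)^p$, with $C$ independent of $N$.

Split each $D_r$ into its scalar and traceless parts. Words in the $s_f$ alone have the same expectation for $A$ and $A_\mu$. By traciality, it is therefore enough to prove that moments of the following form differ by $o(1)$ for the two matrices:
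$$\varphi\big(\operatorname{Tr}(D_1F_1)\cdots\operatorname{Tr}(D_nF_n)\big),\qquad F_r=f_r^\circ g_r.\tag{12}$$
Here $n\ge1$, the $D_r$ are traceless, and each $g_r$ is a fixed polynomial in finitely many $s_f$.

Let $Y$ be the joint moment tensor of $F_1,\dots,F_n$. It is a linear combination of tensors obtained from the $M_p(A)$ by contracting neighbouring indices and inserting Kronecker deltas. So $Y\in\mathcal I_n$, and
$$Y=\sum_{\pi,\sigma\in NC(n)}\langle Y,\delta_\pi\rangle\,W(\pi,\sigma)\,\delta_\sigma ,$$
where $W=N^{-n}(I+O(1/N))$ is the inverse of the Gram matrix (3).

The moment (12) is $\langle Y,D_1^t\otimes\dots\otimes D_n^t\rangle$. The pairing of $\delta_\sigma$ with $D_1^t\otimes\dots\otimes D_n^t$ vanishes if $\sigma$ has a singleton, and otherwise has modulus at most $N^{n/2}$. Also,
$$\langle Y,\delta_\pi\rangle=N^{\#(\pi)}\varphi\big(\operatorname{tr}_\pi(F_1,\dots,F_n)\big)=O(N^{\#(\pi)}).$$
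This vanishes if $\pi$ has a singleton, because $\operatorname{tr}F_r=0$. Otherwise $\#(\pi)\le n/2$, with equality only for pairings. Hence (12) equals
$$\sum_{\pi\in NC_2(n)}\ \prod_{\{r,s\}\in\pi}\operatorname{tr}(D_rD_s)\cdot\varphi\big(\operatorname{tr}_\pi(F_1,\dots,F_n)\big)+O(N^{-1/2}).\tag{13}$$

Now let $f,h$ be polynomials and let $g$ be as the $g_r$ above. Put $z=\operatorname{tr}(f^\circ gh^\circ)$ and $\lambda=\kappa_2(f(a),h(a))\,\varphi(g)$. We claim that
$$\|z-\lambda\|_2\to0.\tag{14}$$
The element $z$ is a linear combination of $1$ and nested traces of depth at most two. Since $A\sim_2A_\mu$, it suffices to prove (14) for $A_\mu$.

Choose traceless Hermitian $D,D'$ with $\operatorname{tr}D^2=\operatorname{tr}D'^2=1$ and $\operatorname{tr}(DD')=0$. Put
$$y=\operatorname{Tr}(Df(A_\mu))\,g\,\operatorname{Tr}(Dh(A_\mu)),$$
and define $y'$ in the same way from $D'$. By (13),
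$$\varphi(y)=\varphi(z)+o(1),\qquad\varphi(yy'^*)=\varphi(zz^*)+o(1).$$
By (2), the variables formed with $D$, those formed with $D'$, and the $s_f$ converge jointly to three free centered semicircular families. Hence $\varphi(y)=\lambda+o(1)$ and $\varphi(yy'^*)=|\lambda|^2+o(1)$. This proves (14).

Finally, every pairing in (13) has a block $\{r,r+1\}$. Inside the nested trace, this block contributes $\operatorname{tr}(f_r^\circ g_rf_{r+1}^\circ)\,g_{r+1}$. All factors are uniformly bounded, and $\operatorname{tr}$ is a contraction for both the operator norm and the $L^2$-norm. So by (14), at the cost of an error $o(1)$, we may replace this contribution by
$$\kappa_2(f_r(a),f_{r+1}(a))\,\varphi(g_r)\,g_{r+1}.$$
If other blocks remain, absorb $g_{r+1}$ into the cyclically preceding $g$ and repeat. In the end we obtain a product of covariances of polynomials in $a$ and expectations of polynomials in the $s_f$. This product is the same for $A$ and for $A_\mu$. ∎
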